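# Top-$k$ eXtreme Contextual Bandits with a Learned Arm Hierarchy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study top-$k$ contextual bandits with a very large number $A$ of arms, when the arm hierarchy and its routing functions must be learned from bandit feedback. Suppose that the class $\mathcal F$ is realizable and that the total mean reward of each context is known, as it is in multiclass classification. We give an algorithm with regret
$$\tilde O\Big(\sqrt{\bar\rho\,T\log|\mathcal F|}+A\log|\mathcal F|\Big),$$
where $\bar\rho$ is a truncated mean rank of the rewarding arm under the true model. The number of arms, which multiplies $T$ in worst-case optimal bounds, thus becomes an additive cost. The algorithm does not know $\bar\rho$ and calls an offline log-loss oracle $O(\log^3T)$ times. With tree-structured models it takes $O(b\log A\log T)$ time per round whenever each context's reward concentrates on $b$ unknown arms. We prove that both terms in the regret are necessary up to logarithmic factors, and that without a known total the factor $\sqrt A$ returns.

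## 1 Introduction

In a *contextual bandit* problem, a learner repeatedly sees a context, acts, and observes rewards only for what it played. Product search is a typical case. The context is a query, the arms are the $A$ items of a catalogue, $k$ of them are displayed, and the rewards are purchases. The catalogue may hold millions of items, although only a few matter for any one query.

In the *realizable* setting, where a known class $\mathcal F$ contains the mean reward function, the minimax regret is $\tilde\Theta(\sqrt{kAT\log|\mathcal F|})$ (Qin and Zhang, 2026b). Sen et al. (2021) showed how to replace $A$ by $O(\log A)$ in both regret and running time. They assume a tree over the arms, with routing functions that lead each context to its relevant arms. Both are fixed in advance, and in their experiments both are trained on fully labelled data. They left open what can be achieved when the hierarchy and the routing are learned from the learner's own data.

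There are two obstacles. First, the relevant arms have to be found, which takes on the order of $A$ trials. Second, it seems that the learner can never stop looking. A better arm may be hiding on a small fraction of contexts, and guarding against this costs $\sqrt{AT}$ in the worst case, even if exactly one arm is rewarded in each round (Erez et al., 2024).

We show that the second obstacle disappears when the true rewards are concentrated and their total is known. A hidden arm can then gain reward only at the expense of other arms. The learner can therefore *check* a routing by watching the arms it retrieves, and search widely only on contexts where the check fails.

Our **main contributions** are the following.

- In Section 3 we prove a regret bound of $\tilde O(\sqrt{\bar\rho T\log|\mathcal F|}+A\log|\mathcal F|)$ for every $k$ (Theorem 1). The quantity $\bar\rho$ depends only on the true reward function. In multiclass classification it is at most the expected rank of the correct label.
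- In Section 4 we let every model in $\mathcal F$ carry its own tree and routing functions. Beam search then implements the algorithm in time logarithmic in $A$ (Corollary 1).
- In Section 5 we show that the mean rank is necessary, even locally around a fixed reward profile. We also show that the additive term and the known total are needed (Theorems 2 and 3). For well-specified bandit multiclass classification with a given mean rank, this determines the minimax regret up to logarithmic factors.

## 2 Related Work

Earlier work falls into three groups.

**General Contextual Bandits:** Foster and Rakhlin (2020) and Simchi-Levi and Xu (2022) reduce contextual bandits to online and offline regression. Qin and Zhang (2026b) obtain the optimal worst-case rate for semi-bandits. Log-loss regression gives bounds of order $\sqrt{AL^*\log|\mathcal F|}+A\log|\mathcal F|$, where $L^*$ is the optimal cumulative loss (Foster and Krishnamurthy, 2021; Yin et al., 2026). With noisy labels $L^*$ is of order $T$, so these remain $\sqrt{AT}$ bounds. Zhu et al. (2022) avoid the dependence on $A$ by assuming a known linear embedding of the arms.

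We take the single exploration slot from Sen et al. (2021) and the context-by-context style of analysis from Qin and Zhang (2026a). Our ranking stage is a form of successive elimination (Even-Dar et al., 2006).

**Exploration with Sparse Rewards:** Bandit multiclass classification goes back to Kakade et al. (2008). With noiseless labels and a policy class $\Pi$, $\tilde O(A\log|\Pi|)$ mistakes suffice (Daniely and Helbertal, 2013). With noise, the minimax regret is $\tilde\Theta(\min\{|\Pi|+\sqrt T,\sqrt{AT\log|\Pi|}\})$ (Erez et al., 2024). For lists and $s$-sparse rewards, Erez and Koren (2025) obtain $\tilde O(|\Pi|+\sqrt{skT\log|\Pi|})$.

The closest result is by Erez et al. (2026), who prove a *sample complexity* of $\tilde O((s/\varepsilon^2+A/\varepsilon)\log|\Pi|)$. Exploration is free in that objective, whereas regret charges for it. These agnostic results do not need realizability, but their regret bounds contain either $|\Pi|$ or $\sqrt{AT}$.

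Like Erez et al. (2026), we combine uniform and model-guided exploration through a variance-sensitive Hellinger inequality. Our lower bound adapts the rare-context construction of Erez et al. (2024). The mean rank is the guessing entropy of Massey (1994), and our truncation resembles the one in Valiant and Valiant (2017). Sampling in inverse proportion to rank appears in Audibert et al. (2010).

**Learning in eXtreme Output Spaces:** Hierarchical softmax, probabilistic label trees and beam-aware training address logarithmic-time prediction from supervised data (Morin and Bengio, 2005; Wydmuch et al., 2018; Zhuo et al., 2020). Majzoubi et al. (2020) train tree policies from bandit feedback and compete with smoothed policies. We compete with the exact top $k$ arms.

## 3 Top-$k$ Contextual Bandits Without a Given Routing

### 3.1 The Top-$k$ Problem

The pairs $(x_t,r_t)\in\mathcal X\times[0,1]^A$, $t=1,\dots,T$, are i.i.d., and $T\ge2$. Rewards of different arms may be arbitrarily dependent. The learner knows a finite class $\mathcal F$ of functions $\mathcal X\times[A]\to[0,1]$.

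**Assumption 1 (Realizability).** Some $f^*\in\mathcal F$ satisfies $\mathbb E[r_t(a)\mid x_t=x]=f^*(x,a)$ for all $x$ and $a$.

**Assumption 2 (Known total).** For each $x$, the sum $\sum_a f(x,a)$ is the same for all $f\in\mathcal F$.

Assumption 2 holds whenever $\mathcal F$ consists of conditional label distributions. It also covers multi-label problems in which the expected number of relevant labels is a known function of the context. We give results both with and without it.

**Feedback Model and Regret.** After seeing $x_t$, the learner plays a set $\mathcal A_t$ of $k$ distinct arms and observes their rewards. Our algorithm uses at most one of these rewards per round. The regret is
$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_{|S|=k}\sum_{a\in S}f^*(x_t,a)-\sum_{a\in\mathcal A_t}f^*(x_t,a)\Big].$$

**Regression Oracle.** Given triples $(x,a,r)$, the oracle returns an $f\in\mathcal F$ minimizing the sum of $-r\log f(x,a)-(1-r)\log(1-f(x,a))$.

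**Mean Rank.** For a nonnegative vector $v$, let $v(S)=\sum_{a\in S}v(a)$. Let $v_{(1)}\ge v_{(2)}\ge\cdots$ be its sorted entries, padded with zeros, and let $\tau_z(v)=\sum_{j>z}v_{(j)}$ be its tail after $z$ arms. For a context $x$, put $\mu=f^*(x,\cdot)$ and
$$m=\tau_0(\mu),\qquad \theta=\mu_{(k)},\qquad \rho_\lambda=\sum_{z\ge0}\tau_z(\mu)\,\mathbf 1\{\tau_z(\mu)>\lambda\theta\}.$$
Then $\rho_0=\sum_j j\mu_{(j)}$, which in multiclass classification is the expected rank of the correct label. The truncation discards tails that are light compared with the $k$-th best arm.

We use $\rho=\rho_{1/200}\le\rho_0$. For example, if $m=1$ and $\mu_{(j)}\propto j^{-\alpha}$ with $\alpha>1$, then $\rho$ is bounded in terms of $k$ and $\alpha$ alone. A bar denotes expectation over the context, as in $\bar\rho$.

### 3.2 Verified Routing for Top-$k$ Contextual Bandits

Fix an integer width $b$ with $k\le b\le A$, and put
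$$L=\lceil\log_2T\rceil,\qquad H=\sum_{j=1}^A\frac1j,\qquad B=L^3\log(e|\mathcal F|).$$
We need a retrieval routine $\mathsf{List}(g)$. It must return a list $\Lambda$ of $\min\{2b,A\}$ arms, in decreasing order of $g$, such that
$$g([A]\setminus\Lambda)\le2\tau_b(g).\tag{1}$$
Sorting all arms achieves this. Section 4 shows that beam search does too.

Algorithm 1 describes what happens for a single context $x$. It issues *queries*, which are sub-probability vectors $q$ over the arms. The answer to a query is $\hat f(x,\cdot)$, where $\hat f$ is a model fitted to data in which arms were probed according to $q$.

> **Algorithm 1: Routing and ranking for one context** (parameter $\gamma\ge8A$)
>
> *Routing.* Let $\Lambda_{-1}$ be empty. For $i=0,\dots,L$:
>
> 1. Let $u_i=2^{i-L}\cdot 8A/\gamma$. Set $q_i(a)=u_i/(2A)$ for every arm, and add $u_i/(2Hj)$ if $a$ is the $j$-th arm of $\Lambda_{i-1}$.
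> 2. Query $q_i$ and receive $g_i$. Let $\Lambda_i=\mathsf{List}(g_i)$, and let $\hat\theta_i$ be the value of $g_i$ at the $k$-th arm of $\Lambda_i$.
> 3. Let $U_i=\sum_a g_i(a)\min\{1,1/(\gamma q_i(a))\}$ and $M_i=g_i([A]\setminus\Lambda_i)$.
> 4. If Assumption 2 is in force and $U_i+M_i\le\hat\theta_i/8$, leave the loop.
>
> Let $I$ be the last index reached, and set
> $$\hat\theta=\hat\theta_I,\qquad C=\{a\in\Lambda_I:g_I(a)\ge\hat\theta/2\},$$
> $$\ell=M_I\mathbf 1\{M_I>\hat\theta/2\},\qquad W=k|C|\hat\theta/\gamma+\ell.$$
>
> *Ranking.* Let $C_1=C$. For $i=1,\dots,L$:
>
> 5. Let $N_i=\min\{2^i,\gamma/|C|\}$. Query the vector equal to $N_i/\gamma$ on $C_i$ and zero elsewhere, and receive $h_i$.
> 6. Let $\sigma_i$ be the $k$-th largest value of $h_i$ on $C_i$. Set $C_{i+1}=\{a\in C_i:h_i(a)\ge(1-2/N_i)\sigma_i\}$.
>
> Return $\hat\theta$, $W$, and the $k$ arms $a_1,\dots,a_k$ of $C_L$ with largest $h_L$, in decreasing order.

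The uniform part of $q_i$ searches for new arms, and the harmonic part checks the previous list. The quantity $U_i$ is the predicted reward mass that the probes have not confirmed. When it is small, the known total leaves no room for a good arm outside the shortlist $C$. Otherwise the probing rate doubles, for this context only.

Algorithm 2 runs this procedure on all contexts at once and tunes $\gamma$ using observable charges. The absolute constant $\kappa\ge1$ is fixed in (9).

> **Algorithm 2: Top-$k$ contextual bandits with verified routing**
>
> For $\gamma=8A,16A,32A,\dots$, start a *run*, discarding earlier data. A run has epochs $l=0,1,\dots$. Epoch $l$ has one *phase* of $2^l$ rounds for each of the $2L+1$ query positions of Algorithm 1, in order. In each round:
>
> 1. Receive $x_t$. Replay Algorithm 1 on $x_t$ with the models of epoch $l-1$. Call its output $\hat\theta'$, $W'$ and $a_1,\dots,a_k$. In epoch 0, use any $k$ arms.
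> 2. Replay Algorithm 1 on $x_t$ with the models already fitted in epoch $l$, to obtain the query $q$ at the current position. A skipped routing position has $q=0$.
> 3. Choose arm $a$ as the *probe* with probability $q(a)$, and choose no probe with the remaining probability. Play $a_1,\dots,a_k$, replacing $a_k$ by the probe if the probe is not among them.
> 4. Charge $c_t=W'+\|q\|_1\hat\theta'$ in a routing phase and $c_t=W'+W$ in a ranking phase. Charge nothing in epoch 0. End the run if its total charge exceeds $12\kappa\gamma B$.
>
> After each phase, call the oracle on the (context, probe, reward) triples of that phase. The resulting model answers the query at that position for every context.

### 3.3 Regret of Verified Routing

Define the effective number of arms at a context by
$$Z=\begin{cases}\min\{H\rho,\;A\theta+km\}&\text{under Assumption 2,}\\ A\theta+km&\text{otherwise.}\end{cases}$$
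The effect of a limited width is measured by
$$\epsilon=\tau_b(\mu)\,\mathbf 1\{\tau_b(\mu)>\theta/200\}.$$
This is zero for $b=A$ and is always at most $\rho/b$.

**Theorem 1.** *Under Assumption 1, Algorithm 2 makes $O(\log^3T)$ oracle calls and has regret*
$$R(T)=O\Big(\sqrt{\bar Z\,TB}+AB+T\bar\epsilon\Big).$$
*In particular, if Assumption 2 also holds and $\bar\epsilon=0$, then*
$$R(T)=\tilde O\Big(\sqrt{\bar\rho\,T\log|\mathcal F|}+A\log|\mathcal F|\Big).$$

The algorithm does not know $\bar Z$, $\bar\rho$ or $\bar\epsilon$. The other members of $\mathcal F$ may spread their mass over all arms. Since $Z\le2kA$ and $R(T)\le kT$, the regret for $b=A$ is also always within logarithmic factors of the worst-case optimal rate.

The proof is in Appendix A. Its main step shows that the routing loop stops once its probing cost reaches roughly $H\rho/\gamma$, plus the regression error at that context. This holds however the oracle distributes its errors.

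## 4 eXtreme Contextual Bandits and Learned Hierarchies

**Main idea.** Theorem 1 uses a hierarchy only through (1). Beam search on subtree sums satisfies (1) on *every* tree. The oracle is therefore free to change the tree and the routing at each call.

**Definition 1.** A class $\mathcal F$ is *hierarchical* if each $f\in\mathcal F$ comes with its own tree with the following properties.

- The leaves are the arms, and they lie at a common depth $O(\log A)$.
- Each internal node has one or two children.
- Let $f(x,v)$ be the sum of $f(x,a)$ over the leaves below $v$. The value at the root can be computed in unit time, and so can the value at a child given the value at its parent.

Hierarchical softmax is the standard example. Its routing functions are the ratios $f(x,\text{child})/f(x,\text{parent})$, and it satisfies Assumption 2 automatically.

> **Algorithm 3: Beam search.** Start from the root. At each level, replace the current nodes by their children and keep the $2b$ with largest $f(x,\cdot)$, or all of them if there are fewer. Return the final leaves in decreasing order.

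**Corollary 1.** *Let $\mathcal F$ be hierarchical and use Algorithm 3 as $\mathsf{List}$. Then Theorem 1 holds, and each round takes $O(b\log A\log T)$ time apart from oracle calls.*

*Suppose also that Assumptions 1 and 2 hold, and that each context has some $b$ arms outside which the total mean reward is at most $\theta/200$. Then*
$$R(T)=\tilde O\Big(\sqrt{b\,\bar m\,T\log|\mathcal F|}+A\log|\mathcal F|\Big).$$

The $b$ arms may depend on the context, and the learner is not told which they are. The proof is in Appendix C.

## 5 Lower Bounds

Fix a nonincreasing profile $\mu\in[0,1]^A$ with $0<\theta\le1/4$. Let $k'$ be the number of arms with mean above $\theta/2$, and assume $k'\le A/2$. Put
$$\rho^\circ=\max\{(z+1)\tau_z(\mu):\tau_z(\mu)>4\theta\},$$
with $\max\emptyset=0$. The definitions give $\rho_4/H\le\rho^\circ\le\rho_4$.

**Theorem 2.** *Let $d\ge1$ be an integer, let $0<V\le A\theta$, and let $T\ge d\max\{V/\theta^2,64/V\}$.*

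*(i) There are a context distribution and a class with $\log|\mathcal F|\le d\log(AT)$ such that every algorithm has $R(T)\ge\sqrt{VdT}/832$ on some realizable instance. Every $f\in\mathcal F$ has $f(x,\cdot)=\mu$ on all but a fraction $\sqrt{dV/T}/\theta$ of the contexts.*

*(ii) If $\rho^\circ>k'm$ and $V\le\rho^\circ/2$, the class can also be chosen to satisfy Assumption 2.*

**Theorem 3.** *Let $A\ge2k$ and $T\ge dA$. There are a context distribution and a class with $|\mathcal F|\le A^d$, in which every context has $k$ arms of reward one and all others of reward zero, such that every algorithm has $R(T)\ge dA/16$ on some realizable instance.*

These bounds have three consequences.

**The rate is optimal.** Take $k=1$, one arm of mean $1/9$, and $n$ arms of mean $8/(9n)$, where $16\le n<A$. All other arms have mean zero. Theorem 2(ii) applies with $V=n/9$. Each model in the construction is a label distribution on at most $n+2$ arms, so its mean rank is $O(n)$. For $k=1$, one-hot rewards give the same observations as the Bernoulli rewards used in the proof. Hence for $T\ge9dA$, multiclass classification with mean rank $O(n)$ and $\log|\mathcal F|=\tilde O(d)$ has minimax regret
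$$\tilde\Theta\big(\sqrt{ndT}+dA\big).$$

**The known total is needed.** Without it, Theorem 2(i) gives $\Omega(\sqrt{A\theta dT})$ even when $\mu$ is supported on $k$ arms. This matches the term $A\theta$ in Theorem 1.

**Concentration is needed.** Sen et al. (2021) allow any constant mean on each subtree that the beam discards. Take $A\ge20k$, with $k$ arms of mean $1/4$ and all others of mean $1/8$. Theorem 2(ii) gives $\Omega(\sqrt{AdT})$. Yet each reward vector in the construction is constant on at most five intervals of arms, so it fits their model for a suitable routing of constant width. Their guarantee therefore cannot extend to unknown routing in full generality.

## 6 Discussion

When the total reward is known, a hierarchy and its routing can be learned at an additive cost of $\tilde O(A\log|\mathcal F|)$. The leading term of the regret then depends on how concentrated the true rewards are.

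Some gaps remain. For a general profile, the upper and lower bounds truncate the tail at different constants, $1/200$ and $4$. The term $km$ is not matched profile by profile. As in other oracle reductions, we do not bound the cost of fitting a model, and fitting a tree jointly with its routing is in general nonconvex. It would also be useful to handle misspecified models and totals that are known only approximately.

## Appendix A. Top-$k$ Analysis

**Notation.** The symbol $\lesssim$ hides absolute constants. Lemmas 1–3 are deterministic and concern one context and one execution of Algorithm 1. The answers to queries are arbitrary vectors in $[0,1]^A$, with total $m$ under Assumption 2.

For a query $q$ with answer $g$, define
$$\mathrm{error}=\gamma\sum_aq(a)\big(\sqrt{g(a)}-\sqrt{\mu(a)}\big)^2,\qquad \mathrm{cost}(q)=\sum_aq(a)\big(\theta-\mu(a)\big)_+.$$
Let $\xi$ be the sum of the errors of all queries, and put $\zeta=2\xi+2\ell$. Let $\mathrm{OPT}_j(S)$ be the sum of the $j$ largest values of $\mu$ on $S$, and let $\mathrm{OPT}_j=\mathrm{OPT}_j([A])$.

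For $y,y'\ge0$ and $\delta=|\sqrt y-\sqrt{y'}|$, we have $y-y'\le2\delta\sqrt y$ and $|y-y'|\le2\delta\sqrt y+\delta^2$. With the AM–GM inequality and $(y-y')_+\le y$, these give
$$(y-y')_+\le y\min\{1,1/N\}+N\delta^2\qquad(N>0),\tag{2}$$
$$|y-y'|\le y/N+2N\delta^2\qquad(N\ge1),\tag{3}$$
$$y'\le2y+2\delta^2.\tag{4}$$

We use two further facts without comment. Sorting does not increase $\ell_1$ distances. If $\nu(S)\ge\nu(S')$, then $\mu(S)\ge\mu(S')-\|\nu-\mu\|_1$.

**Lemma 1 (The shortlist is sound).**

*(a) $\mathrm{OPT}_j(C)\ge\mathrm{OPT}_j-\zeta$ for all $j\le k$.*

*(b) $\frac34\hat\theta-\zeta\le\theta\le\frac54\hat\theta+\zeta$, and $\sum_{j=k}^{2k-1}\mu_{(j)}\le\frac54k\hat\theta+\zeta$.*

*(c) $\ell\lesssim\epsilon+\xi$, and $W\lesssim\min\{\rho,km\}/\gamma+\epsilon+\xi$.*

*Proof.* Write $g=g_I$. We first find $\nu^0\ge0$ with
$$\|\nu^0-\mu\|_1\le2\xi,\qquad|\nu^0(a)-g(a)|\le\tfrac14\max\{g(a),\hat\theta\}\quad\text{for all }a.$$
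If $I=L$, then $\gamma q_I(a)\ge4$ for all $a$. By (3), clipping $\mu(a)$ to $[\frac34g(a),\frac54g(a)]$ works.

If $I<L$, the test in step 4 succeeded and $g$ has the same total as $\mu$. By (2),
$$\|g-\mu\|_1=2\sum_a(g(a)-\mu(a))_+\le2U_I+2\xi\le\hat\theta/4+2\xi.$$
A suitable point on the segment from $g$ to $\mu$ then works.

Obtain $\nu$ from $\nu^0$ by setting to zero every arm $a\notin\Lambda_I$ with $g(a)>\hat\theta/2$. Such arms exist only if $\ell=M_I$, and they have $\nu^0(a)\le\frac32g(a)$. Thus $\|\nu-\mu\|_1\le\zeta$. The vector $\nu$ satisfies:

- $\nu\le\frac34\hat\theta$ outside $C$;
- $\nu\ge\frac34\hat\theta$ on the first $k$ arms of $\Lambda_I$, which belong to $C$;
- $\nu\ge\frac14\hat\theta$ on $C$;
- $\nu\le\frac54\hat\theta$ outside the first $k-1$ arms of $\Lambda_I$.

Hence the top $k$ arms of $\nu$ can be chosen inside $C$, and $\frac34\hat\theta\le\nu_{(k)}\le\frac54\hat\theta$. This proves (a) and (b).

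For (c), suppose $\ell>0$. Then $I=L$, so $\sum_a(\sqrt{g(a)}-\sqrt{\mu(a)})^2\le\xi/4$. By (1) and (4),
$$\ell\le2\tau_b(g)\le4\tau_b(\mu)+\xi\le4\epsilon+\theta/50+\xi.$$
Since $\hat\theta<2\ell$, part (b) gives $\theta\le5\ell+2\xi$. Therefore $\ell\lesssim\epsilon+\xi$, and so $\zeta\lesssim\epsilon+\xi$ in all cases.

As $k\le\gamma$, it remains to show $k|C|\hat\theta\lesssim\min\{\rho,km\}+k\zeta$. The bound involving $m$ follows from $|C|\hat\theta\le4\nu(C)\le4m+4\zeta$.

For the bound involving $\rho$, we may assume $|C|\hat\theta>16\zeta$. Then $\theta\le2|C|\hat\theta$ by (b). For each integer $0\le z\le|C|/2$,
$$\tau_z(\mu)\ge\tau_z(\nu)-\zeta\ge|C|\hat\theta/8-\zeta>|C|\hat\theta/16\ge\theta/32.$$
There are at least $k/2$ such tails, and all of them count toward $\rho$. Hence $\rho\ge k|C|\hat\theta/32$. ∎

**Lemma 2 (Routing stops early).** *We always have $u_I\theta\le8A\theta/\gamma$. Under Assumption 2,*
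$$u_I\theta\lesssim H\rho/\gamma+\epsilon+\xi+1/T.$$

*Proof.* The first claim is immediate, and so is the second if $I\le1$, since then $u_I\le2/T$. Otherwise let $i=I-1\ge1$ and $D=U_i+M_i$. The test failed at $i$, so $\hat\theta_i<8D$.

By the equality of totals and (2),
$$\sum_a(\mu(a)-g_i(a))_+=\sum_a(g_i(a)-\mu(a))_+\le U_i+\xi.$$
The $k$-th largest value of $g_i$ is at most $\hat\theta_i+M_i$. Therefore
$$\theta\le\hat\theta_i+M_i+U_i+\xi\le9D+\xi.\tag{5}$$

We now bound $D$. Let
$$\Delta=\max_{s\in\{i-1,i\}}\sum_a\big(\sqrt{g_s(a)}-\sqrt{\mu(a)}\big)^2.$$
Since $\gamma\ge8A$, both queries satisfy $\gamma q_s(a)\ge4u_s\ge2u_i$ at every arm. Thus $2u_i\Delta\le\xi$.

Put $K=\gamma u_i/(2H)$, $\omega_j=\min\{1,j/K\}$ and $\Psi(v)=\sum_j\omega_jv_{(j)}$. Both $\Psi$ and $\tau_b$ are minima, over orderings of the arms, of linear forms with coefficients in $[0,1]$. So (4) and (1) give, for $s\in\{i-1,i\}$,
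$$\Psi(g_s)\le2\Psi(\mu)+2\Delta,\qquad M_s\le4\tau_b(\mu)+4\Delta.$$

In the sum defining $U_i$, the $j$-th arm of $\Lambda_{i-1}$ has weight at most $\omega_j$, and every arm has weight at most one. Also $\sum_a(\sqrt{g_i(a)}-\sqrt{g_{i-1}(a)})^2\le4\Delta$. By (4),
$$U_i\le2\Psi(g_{i-1})+2M_{i-1}+8\Delta.$$
Combining these bounds gives $D\le4\Psi(\mu)+12\tau_b(\mu)+24\Delta$.

The increments of $\omega$ are at most $1/K$ and sum to at most one. Summation by parts gives
$$\Psi(\mu)=\sum_{z\ge0}(\omega_{z+1}-\omega_z)\tau_z(\mu)\le\rho/K+\theta/200.$$
Also $\tau_b(\mu)\le\epsilon+\theta/200$. Substituting into (5),
$$\theta\le36\rho/K+108\epsilon+216\Delta+\xi+0.72\,\theta.$$
Move the last term to the left and multiply by $u_I=2u_i\le1$. ∎

**Lemma 3 (Ranking).** *Every ranking query has cost $\lesssim W+\xi$. For $j\in\{k-1,k\}$, the output satisfies*
$$\mathrm{OPT}_j-\mu(\{a_1,\dots,a_j\})\lesssim W+\xi+k/T.$$

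*Proof.* Let $\xi_i$ be the error of ranking query $i$, and write $N=N_i\ge2$. By (3), clipping $\mu$ gives a vector $\nu_i$ on $C_i$ with
$$|\nu_i(a)-h_i(a)|\le h_i(a)/N,\qquad\sum_{a\in C_i}|\nu_i(a)-\mu(a)|\le2\xi_i.$$

An eliminated arm has $\nu_i(a)\le(1+1/N)(1-2/N)\sigma_i\le(1-1/N)\sigma_i$. The $k$ arms with largest $h_i$ survive and have $\nu_i(a)\ge(1-1/N)\sigma_i$. So the top $k$ arms of $\nu_i$ can be chosen in $C_{i+1}$, and $\mathrm{OPT}_j(C_{i+1})\ge\mathrm{OPT}_j(C_i)-2\xi_i$. With Lemma 1(a), this gives
$$\mathrm{OPT}_j(C_i)\ge\mathrm{OPT}_j-2\zeta\qquad\text{for all }i\text{ and all }j\le k.\tag{6}$$

By (6), the $k$-th largest value of $\mu$ on $C_i$ lies in $[\theta-2\zeta,\theta]$. It is within $\zeta$ of the $k$-th largest value of $\nu_i$, which lies between $(1-1/N)\sigma_i$ and $(1+1/N)\sigma_i$. Hence
$$\sigma_i\le2(\theta+\zeta),\qquad\theta\le(1+1/N)\sigma_i+3\zeta.$$
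A survivor $a\in C_{i+1}$ has $\mu(a)\ge(1-3/N)\sigma_i-\zeta$. Using Lemma 1(b),
$$\theta-\mu(a)\le4\sigma_i/N+4\zeta\lesssim\hat\theta/N+\zeta.$$
Query $i+1$ has mass at most $\min\{1,2N|C|/\gamma\}$. Its cost is therefore $\lesssim|C|\hat\theta/\gamma+\zeta\lesssim W+\xi$. The first ranking query has mass $2|C|/\gamma$, so Lemma 1(b) gives it the same bound.

For the output, let $S=\{a_1,\dots,a_j\}$, and let $O$ consist of the best $j$ arms of $C_L$ under $\mu$. Pair each $a\in O\setminus S$ with a distinct $a'\in S\setminus O$. Since $h_L(a)\le h_L(a')$,
$$\nu_L(a)-\nu_L(a')\le2h_L(a')/N_L\le4\nu_L(a')/N_L.$$
Summing gives $\mu(O)-\mu(S)\le4\mu(S\setminus O)/N_L+6\xi_L$.

The set $S\setminus O$ has at most $k$ arms, and none is better than any of the $j\ge k-1$ arms of $O$. So Lemma 1(b) gives $\mu(S\setminus O)\le\frac54k\hat\theta+\zeta$. Conclude with $1/N_L\le|C|/\gamma+1/T$ and (6). ∎

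**Proof of Theorem 1.**

*One round.* Consider a round in an epoch $l\ge1$. For any context $x$, let $\mathrm{reg}_t(x)$ be the regret, averaged over the probe, that the round would incur if $x_t=x$. Define $c_t(x)$ likewise. Primes refer to epoch $l-1$, and we put $\Xi=\xi+\xi'$.

If a probe $a$ replaces $a_k$, the regret is
$$\mathrm{OPT}_{k-1}-\mu(\{a_1,\dots,a_{k-1}\})+\theta-\mu(a).$$
Otherwise it is $\mathrm{OPT}_k-\mu(\{a_1,\dots,a_k\})$. By Lemma 3, $\mathrm{reg}_t\lesssim W'+\xi'+k/T+\mathrm{cost}(q)$.

In a ranking phase, Lemma 3 bounds $\mathrm{cost}(q)$. In a routing phase, Lemma 1(b) gives $\mathrm{cost}(q)\le\|q\|_1\theta\lesssim\|q\|_1\hat\theta'+W'+\xi'$. In both cases, for every $x$,
$$\mathrm{reg}_t\lesssim c_t+\Xi+k/T.\tag{7}$$

Lemma 1(c) bounds $W$ and $W'$. In a routing phase $\|q\|_1\le u_I$, so $\|q\|_1\hat\theta'\lesssim u_I\theta+\zeta'$ by Lemma 1(b). Applying Lemma 2, for every $x$,
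$$c_t\lesssim Z/\gamma+\epsilon+\Xi+1/T.\tag{8}$$

*One run.* Condition on everything before the run starts. For the analysis, continue the run on fresh data until the end of the epoch containing its $T$-th round. This involves at most $L$ epochs, and the actual run is an initial segment.

Let $\mathcal D$ be the context distribution. Lemma 4 below, applied to each phase of epoch $l$, gives
$$\mathbb E\int\xi\,d\mathcal D\le2(2L+1)\,\gamma\,2^{-l}\log(e|\mathcal F|).$$
Epoch $l$ has $(2L+1)2^l$ rounds. So the sum of $\mathbb E\int\Xi\,d\mathcal D$ over all rounds after epoch 0 is $O(\gamma B)$.

The functions $c_t(\cdot)$ and $\mathrm{reg}_t(\cdot)$ are determined before round $t$, as is the event that this round is actually played. The context $x_t$ is independent of all three. We may therefore integrate the pointwise bounds (7) and (8) against $\mathcal D$. From (8), there is an absolute constant $\kappa\ge1$ with
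$$\mathbb E\sum_{t\le T}c_t(x_t)\le\kappa\big(T\bar Z/\gamma+T\bar\epsilon+\gamma B\big).\tag{9}$$

A single charge is at most $4A$, so the actual run is charged $O(\gamma B)$ in total. Epoch 0 incurs regret at most $(2L+1)k$. By (7), the actual run has expected regret $O(\gamma B)$.

*All runs.* Let
$$\gamma^*=\max\Big\{8A,\ \sqrt{T\bar Z/B},\ T\bar\epsilon/B\Big\}.$$
For $\gamma\ge\gamma^*$, the right side of (9) is at most $3\kappa\gamma B$. By Markov's inequality, such a run exhausts its budget with conditional probability at most $1/4$. The runs with $\gamma<\gamma^*$ contribute a geometric sum, so
$$R(T)\lesssim\gamma^*B+\sum_{j\ge0}4^{-j}2^{j+1}\gamma^*B\lesssim\gamma^*B.$$
This is the stated bound.

Finally, a completed run lasts at least $\gamma/A$ rounds. Hence there are $O(L)$ runs, each with $O(L^2)$ oracle calls. ∎

## Appendix B. Regression Bound

We include the standard maximum-likelihood argument (see Zhang, 2006).

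**Lemma 4.** *Suppose that probes are drawn for $n$ rounds from a fixed sub-probability kernel $q(\cdot\mid x)$, and let $\hat f$ be the oracle's output. Put*
$$\mathcal H(f)=\mathbb E_x\sum_aq(a\mid x)\big(\sqrt{f(x,a)}-\sqrt{f^*(x,a)}\big)^2.$$
*Then $\mathbb E\,\mathcal H(\hat f)\le2\log(e|\mathcal F|)/n$.*

*Proof.* Fix $f$. In a round with a probe of reward $r$, let
$$Y=\Big(\frac f{f^*}\Big)^{r/2}\Big(\frac{1-f}{1-f^*}\Big)^{(1-r)/2},$$
evaluated at the context and the probe. A factor with exponent zero equals one, which almost surely covers the cases $f^*\in\{0,1\}$. In a round without a probe, let $Y=1$.

By the weighted AM–GM inequality, the conditional mean of $Y$ given the context and the probe is at most
$$\sqrt{ff^*}+\sqrt{(1-f)(1-f^*)}\le1-\tfrac12\big(\sqrt f-\sqrt{f^*}\big)^2.$$
Thus $\mathbb EY\le e^{-\mathcal H(f)/2}$.

If $f$ minimizes the log loss, the product of its $n$ independent variables $Y$ is at least one. Markov's inequality and a union bound give $\mathbb P(\mathcal H(\hat f)>s)\le\min\{1,|\mathcal F|e^{-ns/2}\}$. Integrate over $s\ge0$. ∎

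## Appendix C. Reduction to Beam Search

**Proof of Corollary 1.** We verify (1) by a standard heavy-hitter argument (compare Cormode and Muthukrishnan, 2005). Write $g=f(x,\cdot)$.

When a node is discarded, $2b$ disjoint nodes of at least the same mass are kept. At least $b$ of them contain none of the top $b$ arms of $g$, and their total mass is at most $\tau_b(g)$. So the discarded node has mass at most $\tau_b(g)/b$.

The missed arms among the top $b$ therefore have total mass at most $\tau_b(g)$. All other missed arms also have total mass at most $\tau_b(g)$. This proves (1). Every internal node has a child, so the search returns exactly $\min\{2b,A\}$ leaves.

A round replays $O(L)$ queries. Each needs at most one beam search and evaluations at $O(b)$ arms, for $O(b\log A)$ time. Because $q_i$ is constant outside $\Lambda_{i-1}$, both $U_i$ and $M_i$ can be computed from the listed values and the value at the root. A probe is drawn either uniformly or from an explicit list. This gives the running time.

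Under the concentration hypothesis, $\tau_z(\mu)\le\theta/200$ for all $z\ge b$. Hence $\epsilon=0$ and $\rho\le bm$, and Theorem 1 gives the regret bound. ∎

## Appendix D. Proofs of the Lower Bounds

**Proof of Theorem 2.** Write $\tau_z=\tau_z(\mu)$.

*Alternatives.* For (i), set $\eta=0$ and $z=A$. For (ii), let $z$ attain $\rho^\circ$ and set $\eta=2\theta/\tau_z<1/2$.

In case (ii), $(z+1)\tau_z>k'm$ implies $z\ge k'\ge1$. Comparing $z$ with $z-1$ in the definition of $\rho^\circ$ gives $z\mu_{(z)}\le\tau_z$. Also $z\tau_z\ge\rho^\circ/2\ge V$.

For each arm $a>k'$, define
$$\mu^a(j)=\mu(j)\big(1-\eta\mathbf 1\{j>z\}\big)+2\theta\,\mathbf 1\{j=a\}.$$
In case (ii), this vector has total $m$. Rewards are independent Bernoulli variables. We use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ to bound the divergence from $\mu$ to $\mu^a$ of a single pull:

- For arm $a$ it is at most $7\theta$, since $2\theta\le\mu^a(a)\le5\theta/2\le5/8$.
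- For any other arm $j>z$ it is at most $3\eta^2\mu_{(z)}\le12\theta^2/V$.
- For the remaining arms it is zero.

Under $\mu$, each pull of an arm beyond $k'$ adds at least $\theta/2$ to the regret. Under $\mu^a$, every $k$-set that omits $a$ contains an arm of mean at most $\theta$, so its regret is at least $\theta$.

*The class.* Take $d$ blocks of $J=\lceil\theta\sqrt{T/(dV)}\rceil$ contexts each, with all contexts equally likely. A block is *null* if all its contexts have profile $\mu$. Otherwise exactly one of its contexts $x$ has a profile $\mu^a$ and the rest have profile $\mu$. Let $\mathcal F$ contain all combinations over the blocks.

Put $n=T/(dJ)$. The condition on $T$ gives $n\theta\ge\frac12\sqrt{TV/d}\ge4$, so $n\ge16$ and $J\le T$. Hence $|\mathcal F|\le(JA)^d\le(AT)^d$. At most a fraction $1/J$ of the contexts is perturbed.

*One block.* Independently for each block, choose the null with probability $1/2$, and otherwise choose a uniformly random pair $(x,a)$. Fix one block and condition on the choices for the others.

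Let $\mathbb P_0$ and $\mathbb P_{x,a}$ be the resulting laws of the interaction, and let $R_0$ be the expected regret on this block under $\mathbb P_0$. Let $N_{x,a}$ count the pulls of $a$ on context $x$. Summing over the block and over $a>k'$, we have $\sum_{x,a}\mathbb E_0N_{x,a}\le2R_0/\theta$.

If $R_0>JV/(416\theta)$, then $R_0\ge\sqrt{TV/d}/416$. Suppose instead that $R_0\le JV/(416\theta)$. There are at least $JA/2$ pairs, and $V\le A\theta$. By the chain rule,
$$\operatorname*{avg}_{x,a}\mathrm{KL}(\mathbb P_0\|\mathbb P_{x,a})\le\frac{2R_0}{\theta J}\Big(\frac{12\theta^2}V+\frac{14\theta}A\Big)\le\frac{52\,\theta R_0}{JV}\le\frac18.$$
By Pinsker's inequality, the average total variation distance is at most $1/4$.

The average of $\mathbb E_0N_{x,a}$ is at most $1/(104\theta)$, so the average of $\mathbb P_0(N_{x,a}>n/4)$ is at most $1/104$. A given context appears fewer than $n/2$ times with probability at most $e^{-n/8}\le e^{-2}$.

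Consider the event that at least $n/4$ rounds have context $x$ and omit $a$. Its probability under $\mathbb P_{x,a}$, averaged over pairs, is at least $1-\frac14-\frac1{104}-e^{-2}>\frac12$. So the average regret of the alternatives is at least $\theta n/8\ge\sqrt{TV/d}/16$.

In either case the Bayes regret on the block is at least $\sqrt{TV/d}/832$. Sum over the $d$ blocks. ∎

**Proof of Theorem 3.** Take $d$ equally likely contexts. On each, arms $1,\dots,k-1$ have reward one. So does one hidden arm, drawn independently and uniformly from the other $A'=A-k+1$ arms, which we call candidates. Put $s=\lfloor A'/2\rfloor\ge A/4$.

Fix a context. Its number of appearances is binomial with mean at least $A$, so it appears at least $s$ times with probability at least $1/2$. Condition on such a context sequence, on the other hidden arms, and on the algorithm's randomness.

Run the algorithm as though every candidate on this context had reward zero. Each visit pulls at least one candidate, so we can list the first $s$ candidate pulls. With probability at least $1/2$, the hidden arm is not on this list. In that case the same $s$ pulls occur in the true run, and each adds one to the regret.

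The expected regret per context is thus at least $s/4\ge A/16$. Sum over the $d$ contexts. ∎
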